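# A sharp memory threshold for Adaptive Langevin Diffusions with Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Langevin diffusion preconditioned by an exponentially weighted covariance of its own past, taken about a fixed centre, with memory $T$ and no regularisation. For every smooth target satisfying a mild tail condition, the $j$th largest eigenvalue of the preconditioner persists whenever $j<T$. For a Gaussian target with known mean and $T\ge2$, it decays exponentially whenever $j>T+4\sqrt T$. In the Gaussian case we also find the variance bias and the high-dimensional limit of the stationary spectrum, and we show that the collapse occurs in a Metropolis-adjusted algorithm with sufficiently small, safeguarded steps.

## 1 Introduction

Markov chain Monte Carlo methods explore a target density $\pi\propto e^{-U}$ on $\mathbb R^d$ by local moves, and they work best when the shape of the moves matches that of $\pi$. Adaptive algorithms estimate this shape from the run itself. This creates feedback: a direction with short moves is explored little, and is then assigned shorter moves. We ask when this feedback destroys a Langevin sampler.

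### 1.1 Langevin proposals

The Metropolis-adjusted Langevin algorithm (MALA) [15] proposes from $N(x-\frac h2\Gamma\nabla U(x),h\Gamma)$ and applies the Metropolis–Hastings rule. The proposal is an Euler step, of duration $h/2$, for
$$dX=-\Gamma\nabla U(X)\,dt+\sqrt2\,\Gamma^{1/2}dW.$$
This diffusion preserves $\pi$ for every fixed positive definite $\Gamma$. The usual aim is to take $\Gamma$ close to the target covariance $\Sigma$.

### 1.2 Discarding the past

Marshall and Roberts [13] make an unusual choice in their adaptive MALA. They estimate $\Gamma$ from the latest batch of samples only, because older samples came from worse proposals. Their batches lengthen over time, but each need only contain more than $d$ points. They also suggest that their bounds on $\Gamma$ may be unnecessary. This raises a question: *without those bounds, how many directions can a memory of a given length keep alive?*

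We answer it in continuous time, with exponential weights in place of batches and with the memory $T$ held fixed:
$$dX=-\Gamma\nabla U(X)\,dt+\sqrt2\,\Gamma^{1/2}dW,\qquad d\Gamma=\tfrac1T(XX^\top-\Gamma)\,dt. \tag{1}$$
Second moments are taken about a fixed centre, which we call the origin. Section 5.2 considers an estimated centre. For small $h$, a memory of $n$ iterations corresponds to $T=nh/2$.

Finite memory goes back to Haario, Saksman and Tamminen [8], who found that it causes bias and later used the whole history instead [9]. The closest work on collapse is by Vihola [16]. For unregularised Adaptive Metropolis with vanishing adaptation weights, he rules out collapse in dimension one when $\log\pi$ is uniformly continuous, and he proves growth in each fixed direction for a flat target. Recurrence conditions that allow constant weights are given in [1]. Recent papers [10, 11] bound the cost of learning a preconditioner, by a pilot run and by annealing respectively. When the covariance comes from an ensemble of particles, a corrected dynamics is ergodic with more than $d+1$ particles [7]. We know of no published result that locates the critical memory of a single trajectory, or counts the directions that survive.

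In this paper we do both for the target $N(0,\Sigma)$, with $T\ge2$ and any initial condition.

| | $d<T$ | $d>T+4\sqrt T$ |
|---|---|---|
| Surviving eigenvalues of $\Gamma$ | all $d$ | between $T-1$ and $T+4\sqrt T$ |
| Long-run mean of $X^\top\Sigma^{-1}X$ (correct value $d$) | $d\,(1-\frac d{2T})+O(1)$ | $\frac T2+O(1)$ |

Thus each unit of memory sustains one direction, and the rest are lost even if $\Gamma_0=\Sigma$. For $d<T$, the stationary spectrum is asymptotically that of a Wishart matrix with $2T-d$ degrees of freedom. The lower bound on the number of survivors holds for all targets satisfying Condition 2.1. For $C^2$ log-concave targets with mode at the origin, at most $2T+1$ directions survive.

Section 3 follows the method of stochastic persistence [4], with directions in the role of species. The Gaussian upper bound rests on an explicit, almost invariant density, which controls the Fisher information of every stationary law. Fisher information estimates for invariant measures go back to [5], and were linked to Lyapunov exponents in [3].

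## 2 Adaptive Langevin diffusions

We first fix some notation. Let $\theta=1/T$ and $D(x)=x\cdot\nabla U(x)$. The initial state is arbitrary, with $\Gamma_0>0$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma$, and let $e_j$ be their $j$th elementary symmetric function, so that
$$\gamma_1\cdots\gamma_j\le e_j\le\tbinom dj\gamma_1\cdots\gamma_j.$$
The index $j$ is always at most $d$. We write $\langle g\rangle_t=t^{-1}\int_0^tg_s\,ds$, and $\mathcal L$ for the generator. The following condition is assumed throughout.

**Condition 2.1.** *$U$ is $C^2$, and $D(x)\to\infty$ as $|x|\to\infty$.*

It holds whenever $U$ is convex and $C^2$. It also holds for the family $e^{-\gamma|x|^\beta}$ of [13], for all $\beta>0$, after smoothing at the origin.

We use two standard facts about a $C^2$ function $f$ of a stationary diffusion.

- **(S1)** If $\mathcal Lf$ and the rate of quadratic variation of $f$ are integrable, then $\mathbb E\mathcal Lf=0$. To see this, divide Itô's formula by $t$ and use the ergodic theorem.
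- **(S2)** If $f\ge0$ and $(\mathcal Lf)^+$ is integrable, then $\mathcal Lf$ is integrable and $\mathbb E\mathcal Lf\ge0$. To see this, apply Itô's formula to $n(1-e^{-f/n})$ and let $n\to\infty$.

### 2.1 Extension to singular matrices

Write $\Gamma=LL^\top$, $X=Lu$ and $R=|u|^2$. A scalar version of this normalisation appears in [16]. By Itô's formula, a solution of (1) is obtained from
$$dL=\tfrac\theta2L(uu^\top-I)\,dt,\qquad du=-L^\top\nabla U(Lu)\,dt-\tfrac\theta2(R-1)u\,dt+\sqrt2\,dB. \tag{2}$$
The drift of $R$ is bounded above, so there is no explosion. The column space of $L$ is constant in time.

For $S\subset\{1,\dots,d\}$ with $|S|=j$, let $P_S$ be the orthogonal projection onto the span of the rows of $L$ indexed by $S$. Put
$$\omega_S=\frac{\det\Gamma_{SS}}{e_j},\qquad R_S=u^\top P_Su,\qquad r_j=\sum_{|S|=j}\omega_SR_S\le R.$$
Since $\frac d{dt}\log\det\Gamma_{SS}=\theta(R_S-j)$, we have
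$$\tfrac d{dt}\log e_j=\theta(r_j-j),\qquad \dot\omega_S=\theta\omega_S(R_S-r_j). \tag{3}$$
Also $\dot P_S=\frac\theta2[(I-P_S)uu^\top P_S+P_Suu^\top(I-P_S)]$, which gives
$$dR_S=\big[2j-2u^\top P_SL^\top\nabla U+\theta R_S-\theta R_S^2\big]dt+2\sqrt2\,u^\top P_S\,dB. \tag{4}$$

We now regard $\xi=(L,u,(P_S,\omega_S)_S)$ as the state. Its equations still make sense when $L$ is singular, and the added coordinates range over a compact set. Let $\mathcal E$ be the closure of the set of states that arise from invertible $L$. On $\mathcal E$ we have $e_jr_j=X^\top\nabla e_j(\Gamma)X$ by continuity, and
$$\operatorname{rank}L\le|S|\ \text{ and }\ \omega_S>0\quad\Longrightarrow\quad P_SL^\top=L^\top. \tag{5}$$
To prove (5), let $\ell_i$ be the $i$th row of an invertible $L$, with $i\notin S$. Then
$$\omega_S|(I-P_S)\ell_i|^2=\frac{\det\Gamma_{S\cup i,S\cup i}}{e_j}\le\frac{e_{j+1}}{e_j}\le\sum_{l>j}\gamma_l,$$
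and the inequality between the outer terms passes to the closure.

### 2.2 Long-run averages

**Lemma 2.2.** *Almost surely, every sequence of times tending to infinity has a subsequence along which the occupation measures of $\xi$ converge weakly to a stationary law $\nu$ on $\mathcal E$. Moreover $\nu(R^2+|D|)<\infty$, and along the subsequence*
$$\langle D\rangle_t\to\nu(D),\qquad t^{-1}\log e_j(\Gamma_t)\to\theta(\nu(r_j)-j)\le0.$$

*Proof.* A continuous local martingale $M$ is almost surely $o(t+[M]_t)$. So (4), with $S=\{1,\dots,d\}$, gives
$$\langle2D+\theta R^2-\theta R\rangle_t\le2d+o(1+\langle R\rangle_t).$$
As $D$ is bounded below, $\langle R\rangle_t$ stays bounded. Hence, almost surely,
$$\begin{aligned}
\langle\mathcal Lf\rangle_t&=o(1),\\
\langle2D+\theta R^2-\theta R\rangle_t&\le2d+o(1),\\
t^{-1}\log(K+\operatorname{tr}\Gamma_t)&=\theta\Big\langle\frac{|X|^2-\operatorname{tr}\Gamma}{K+\operatorname{tr}\Gamma}\Big\rangle_t+o(1),\\
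t^{-1}\log e_j(\Gamma_t)&=\theta\langle r_j-j\rangle_t+o(1),
\end{aligned}\tag{6}$$
for all $f$ in a countable dense subset of $C_c^\infty$, all integers $K\ge1$ and all $j$. The rest of the proof uses only (6).

The second line makes $X$ and $u$ tight, and $R$ uniformly integrable, under the occupation measures. Therefore
$$\epsilon_K=\limsup_t\langle\min(R,|X|^2/K)\rangle_t\to0\quad\text{as }K\to\infty.$$
Since $|X|^2\le R\operatorname{tr}\Gamma$, the third line gives
$$\limsup_t\Big[\frac Tt\log(K+\operatorname{tr}\Gamma_t)+\Big\langle\frac{\operatorname{tr}\Gamma}{K+\operatorname{tr}\Gamma}\Big\rangle_t\Big]\le\epsilon_K.$$
So $L$ is tight, and $\limsup t^{-1}\log e_j\le0$.

A limit $\nu$ satisfies $\nu(\mathcal Lf)=0$ for all $f\in C_c^\infty$. Such a law is stationary, by Echeverría's theorem [6, Theorem 4.9.17]. Uniform integrability gives $\langle r_j\rangle_t\to\nu(r_j)$. Fatou's lemma gives the stated integrability, and then $\nu(2D+\theta R^2-\theta R)=2d$ by (S1). Applying Fatou's lemma to $D$ and $R^2$ separately, the second line of (6) forces $\langle D\rangle_t\to\nu(D)$. □

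## 3 Stability of the adaptive diffusion

Call an ergodic stationary law on $\mathcal E$ with $\mathbb E(R^2+|D|)<\infty$ a *regime*. Each $\nu$ in Lemma 2.2 is a mixture of regimes.

In a regime the column space $V$ of $L$ is non-random, and we call $k=\dim V$ the *rank*. The pair $(X,\Gamma)$ solves (1) on $V$, with potential $U|_V$ and Brownian motion $W=\int\Gamma^{-1/2}L\,dB$. Inverses are taken on $V$. The next lemma controls the directions outside $V$.

**Lemma 3.1.** *In a regime of rank $k$, let $\rho_j=\mathbb Er_j$.*

*(a) If $j\le k$, then $\rho_j=j$.*

*(b) If $j\ge k$, then $\rho_j^2-\rho_j\le2T(j-\mathbb ED)$.*

*(c) If $j>k$ and $\rho_j\le j$, then $\rho_j^2+\rho_j\ge k^2+k+2T(j-k)$.*

*Proof.* For (a), apply (S1) to $\log e_j$.

For (b), note that positivity of $\omega_S$ is conserved. By ergodicity some $S$ of size $j$ has $\omega_S>0$ almost surely, and (S1) applied to $\log\omega_S$ gives $\mathbb ER_S=\rho_j$. By (5), the term $u^\top P_SL^\top\nabla U$ in (4) equals $D$. Now use (S1) and Jensen's inequality.

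For (c), keep this $S$ and put $m=j-k$. Choose also $S_0$ of size $k$ with positive weight. By (5), $P_{S_0}$ projects onto the row space of $L$, so $R_{S_0}=X^\top\Gamma^{-1}X=r_k$. Also $P_S-P_{S_0}$ is a projection of rank $m$ annihilated by $L$. By (4), $w=R_S-R_{S_0}$ satisfies
$$dw=[2m-\theta(\kappa+w)w]\,dt+\sqrt{8w}\,d\beta,\qquad\kappa=2r_k-1\ge-1,$$
where $(W,\beta)$ is a standard Brownian motion.

Condition on $\xi_0$ and the whole path of $W$. By pathwise uniqueness for (1), this determines $\kappa$, while $\beta$ remains a Brownian motion. The first three conditional moments $a,b,c$ of $w_t$ are finite, and
$$\dot a=2m-\theta\kappa a-\theta b,\qquad\dot b=(4m+8)a-2\theta\kappa b-2\theta c.$$
The function $g=mb-(m+2)a^2$ has $g(0)=-2w_0^2\le0$. Wherever $g>0$, the inequality $b^2\le ac$ gives
$$\dot g=-2\theta\kappa g-2\theta\,(mc-(m+2)ab)\le-2\theta(\kappa+b/a)g\le2\theta g.$$
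Hence $g\le0$ at all times. For small $\epsilon>0$ it follows that
$$\frac d{dt}\log(a+\epsilon)\ge\frac{2m-\theta\epsilon}{a+\epsilon}-\theta\kappa-\theta\frac{m+2}m\,a.$$

Let $\bar w=\mathbb Ea_t=\rho_j-k$. The expectation of $\log(a_t+\epsilon)$ lies between $\log\epsilon$ and $\log(\bar w+\epsilon)$. Take expectations, use Jensen's inequality, average over a long time, and let $\epsilon\downarrow0$. This gives
$$2mT\le(2k-1)\bar w+\frac{m+2}m\,\bar w^2.$$
If $\bar w\le m$, the right side is at most $(2k+1)\bar w+\bar w^2=\rho_j^2+\rho_j-k^2-k$. □

**Theorem 3.2 (General targets).** *Under Condition 2.1, the following hold almost surely.*

*(i) For every $j<T$,*
$$\lim_{\epsilon\downarrow0}\limsup_{t\to\infty}\langle\mathbf 1\{\gamma_j\le\epsilon\}\rangle_t=0.$$

*(ii) If $D\ge0$, then $\limsup_t t^{-1}\log\gamma_j(t)<0$ for every $j>2T+1$.*

*Moreover, if $d<T$, then (1) has a stationary law with $\Gamma>0$.*

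*Proof.* Let $j<T$. If a regime had $k<j$ and $\rho_j\le j$, Lemma 3.1(c) would give $2T\le j+k+1\le2j$. So $\rho_j>j$ when $k<j$, while $\rho_j=j$ otherwise. Every limit $\nu$ has $\nu(r_j)\le j$, and therefore $\nu(\gamma_j=0)=0$.

If (i) failed, there would be $t_n\to\infty$ and $\epsilon_n\to0$ with $\langle\mathbf 1\{\gamma_j\le\epsilon_n\}\rangle_{t_n}$ bounded away from zero. A limit $\nu$ would then charge $\{\gamma_j=0\}$. This proves (i), and taking $j=d$ supplies the stationary law.

If $D\ge0$, Lemma 3.1(a,b) with $j=k$ gives $k\le2T+1$. For $j>2T+1$, part (b) bounds $\rho_j$ in every regime by the positive root of $\rho^2-\rho=2Tj$. This root is less than $j$. Now apply Lemma 2.2 and $\gamma_j^j\le e_j$. □

## 4 Application to Gaussian targets

Let $\pi=N(0,\Sigma)$. A linear change of variables preserves the form of (1) and alters the $\gamma_j$ by bounded factors, so in proofs we take $\Sigma=I$. The restriction of the target to any subspace is then standard Gaussian.

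### 4.1 Stationary laws

The main estimate says that, in stationarity, $X$ given $\Gamma$ is close to $N(0,\Gamma)$.

**Lemma 4.1.** *Let $(X,\Gamma)$ be stationary for (1), with target $N(0,I_k)$ and $\Gamma>0$. Then $\mathbb ER=k$ and $\mathbb EX^\top\Gamma X\le k$. There is a number $J\ge0$ with*
$$J+\tfrac\theta2\operatorname{Var}R\le\theta k \tag{7}$$
*such that*
$$\big|\mathbb E[X\cdot f-\operatorname{div}_x(\Gamma f)]\big|\le\big(J\,\mathbb Ef^\top\Gamma f\big)^{1/2} \tag{8}$$
*for every locally Lipschitz vector field $f(x,\Gamma)$ for which $f^\top\Gamma f$ and $\operatorname{div}_x(\Gamma f)$ are integrable.*

*Proof.* See Appendix A. □

Let $G_j=\nabla\log e_j(\Gamma)$ and $M_j=\Gamma G_j$, so that $r_j=X^\top G_jX$. These matrices commute with $\Gamma$. The eigenvalues of $M_j$ are $\gamma_i\partial_i\log e_j$, so $0\le M_j\le I$ and $\operatorname{tr}M_j=j$.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $1\le j\le k$ and $\tau=T+\frac12$. Then $\mathbb Er_j=j$, and*
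$$\operatorname{Var}r_j\le4j+2k\max(1,k/T), \tag{9}$$
$$2T\,\mathbb EX^\top M_jX=\tau^2-(j-\tau)^2-\operatorname{Var}r_j. \tag{10}$$

*Proof.* The mean follows from (3) and (S1). Since $e_j(\Gamma+sXX^\top)=e_j(\Gamma)(1+sr_j)$, the derivative of $r_j$ with respect to $\Gamma$ in the direction $XX^\top$ is $-r_j^2$. Also $r_j$ is homogeneous of degree $-1$ in $\Gamma$. Thus
$$\mathcal Lr_j=2j-2X^\top M_jX+\theta r_j-\theta r_j^2, \tag{11}$$
and (S1) gives (10).

Put $g=\min(r_j,2k)-j$ and $A=\mathbb E[(r_j-j)g]$. Considering $r_j\le2k$ and $r_j>2k$ separately shows that $r_jg^2\le2k(r_j-j)g$. Apply (8) to $f=gG_jx$, using $x^\top G_j\Gamma G_jx\le r_j$. This gives
$$A\le2j+\sqrt{2kJA},\qquad\text{so}\qquad A\le4j+2kJ.$$
Moreover
$$(r_j-j)^2-(r_j-j)g\le R(R-2k)^+\le(R-k)^2.$$
Hence $\operatorname{Var}r_j\le4j+2kJ+\operatorname{Var}R$, and (7) gives (9). □

### 4.2 The threshold

We can now show that Theorem 3.2(i) is sharp to leading order.

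**Theorem 4.3 (Gaussian targets).** *Let $\pi=N(0,\Sigma)$ and $T\ge2$. The following hold almost surely as $t\to\infty$.*

*(i) If $j>T+4\sqrt T$, then $\limsup t^{-1}\log\gamma_j(t)<0$. For such $j$, every limit point of $\frac Tt\log(\gamma_1\cdots\gamma_j)$ is within $7$ of $\sqrt{T(2j-T)}-j$.*

*(ii) Every limit point of $\langle X^\top\Sigma^{-1}X\rangle_t$ is within $\frac d{2T}$ of $d(1-\frac d{2T})$ if $d<T$, and within $6$ of $T/2$ if $d\ge T$.*

*Proof.* By Lemma 2.2 it suffices to bound $\rho_j$ and $\mathbb ED=\mathbb E|X|^2$ uniformly over the regimes that make up a limit $\nu$. If $d<T$, these have rank $d$. Then (10) with $j=d$, together with $0\le\operatorname{Var}R\le2d$, proves (ii).

Let $d\ge T$ and $j_0=\lceil T\rceil-1$. By the proof of Theorem 3.2, we need only consider ranks $j_0\le k\le2T+1$. We claim that
$$\Lambda:=\tau^2-2T\,\mathbb ED\le13T.$$
For $T\le11$ this follows from $\tau^2\le13T$. For $T\ge11$, use $M_{j_0}\le I$, (10) and (9):
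$$\Lambda\le(j_0-\tau)^2+\operatorname{Var}r_{j_0}\le\tfrac94+4T+\frac{2(2T+1)^2}T\le13T.$$

Lemma 3.1(b) can be rewritten as
$$\rho_j^2-\rho_j\le j^2-j-\big[(j-\tau)^2-\Lambda\big],\qquad j\ge k. \tag{12}$$
Taking $j=k$ gives $(k-\tau)^2\le\Lambda$. In particular $0\le\Lambda\le13T$, which proves (ii).

Now let $j>T+4\sqrt T$. Since $T\ge2$, we have $j-\tau>\sqrt{13T}$. So $j>k$, and (12) bounds $\rho_j$ by a constant less than $j$. This proves the exponential decay.

Finally let $F=\sqrt{T(2j-T)}\ge T$. Inequality (12) gives
$$(\rho_j-\tfrac12)^2\le F^2+12T\le(F+6)^2.$$
Lemma 3.1(c) gives $(\rho_j+\frac12)^2\ge k^2-2Tk+2Tj\ge F^2$. Hence $|\rho_j-F|\le7$. □

### 4.3 The spectrum of the adapted matrix

**Theorem 4.4.** *Let $d\to\infty$ with $d/T\to\alpha\in(0,1]$. For each $d$, let $(X,\Gamma)$ have any stationary law of (1) with target $N(0,\Sigma)$ and $\Gamma>0$. Then the empirical eigenvalue distribution of $\Sigma^{-1}\Gamma$ converges weakly, in probability, to the Marchenko–Pastur law with ratio $\alpha/(2-\alpha)$ and mean $1-\alpha/2$.*

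The support of this law reaches zero exactly at $\alpha=1$. We recover it from the ratios $e_{j+1}/e_j$, an idea used in finite free probability [2].

*Proof.* Let $j/d\to x\in(0,1)$, and put
$$s_j=\operatorname{tr}\Gamma(I-M_j)=\frac{(j+1)e_{j+1}}{e_j},\qquad c_j=(d-j)\Big(1-\frac{d+j}{2T}\Big).$$
Let $\phi=\tanh\log(s_j/c_j)$ and $w=R-r_j-(d-j)$. By (9) and (11),
$$\mathbb E\big|\mathcal Lw-2c_j+2X^\top(I-M_j)X\big|=O(\sqrt d).$$
By (3), $|\mathcal L\phi|\le\theta|r_{j+1}-r_j-1|$, so $\mathbb E|w\mathcal L\phi|=O(1)$. Apply (S1) to $\phi w$, and then (8) to $f=\phi(I-M_j)X$. We obtain
$$\mathbb E[\phi\,(s_j-c_j)]=O(\sqrt d).$$
The function $(y-1)\tanh\log y$ is nonnegative, and it is bounded away from zero outside any neighbourhood of $1$. Since $c_j$ has order $d$, it follows that $s_j/c_j\to1$ in probability. Thus
$$\frac{e_{j+1}}{e_j}\to\sigma(x):=\frac{(1-x)\big(1-\alpha(1+x)/2\big)}x,$$
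where $\sigma$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$.

Fix $s>0$. The distribution on $\{0,\dots,d\}$ with weights proportional to $e_js^{-j}$ has mean $\sum_i\gamma_i/(\gamma_i+s)$. By Newton's inequalities the ratios $e_{j+1}/e_j$ decrease. So, with probability tending to one, the weights decay geometrically outside any fixed neighbourhood of $j/d=\sigma^{-1}(s)$. Therefore $d^{-1}\sum_i\gamma_i/(\gamma_i+s)$ converges in probability to the root $x\in(0,1)$ of
$$sx=(1-x)(1-\alpha/2-\alpha x/2).$$
This is the equation of the stated law, whose Stieltjes transform at $-s$ is $(1-x)/s$. □

## 5 Two variants of the algorithm

### 5.1 Restoring the Metropolis step

**Algorithm 1.** Fix $p>0$ and $0<\delta\le T/2$. Given $(X_n,\Gamma_n)$:

1. Set $N_n=1+\operatorname{tr}\Gamma_n+X_n^\top\Gamma_n^{-1}X_n$ and $\delta_n=\min(\delta,N_n^{-p})$.
2. Obtain $X_{n+1}$ by one MALA step with matrix $\Gamma_n$ and $h=2\delta_n$.
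3. Set $\Gamma_{n+1}=(1-\theta\delta_n)\Gamma_n+\theta\delta_nX_{n+1}X_{n+1}^\top$.

After moving the scale of $\Gamma_n$ into $h$, this is an instance of the prototype algorithm of [13]. The safeguard in step 1 acts only when $N_n>\delta^{-1/p}$. We measure time by $t_n=\sum_{i<n}\delta_i$, and weight averages by the $\delta_i$.

**Theorem 5.1.** *There is an absolute constant $p$ with the following property. Suppose that Condition 2.1 holds and $\nabla^2U$ is bounded, and let $\eta>0$. There are $\delta_*,\epsilon>0$, depending on $U,d,T,\eta$, such that for each $\delta<\delta_*$, almost surely:*

*(i) $\limsup_n\langle\mathbf 1\{\gamma_j\le\epsilon\}\rangle_{t_n}\le\eta$ for every $j<T$;*

*(ii) the exponential decay in Theorems 3.2(ii) and 4.3(i) holds, under their respective hypotheses;*

*(iii) under the hypotheses of Theorem 4.3, its estimates of limit points hold with an additional error $\eta$.*

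*Proof.* See Appendix B. □

### 5.2 Estimating the mean

Keep the equation for $X$ in (1), put $Y=X-\mu$, and adapt by
$$d\mu=\theta Y\,dt,\qquad d\Gamma=\theta(YY^\top-\Gamma)\,dt.$$

**Theorem 5.2.** *Let the target be Gaussian and $T\ge2$. If this system has a stationary law with $\Gamma>0$, then $d\le T+CT^{3/4}$, where $C$ is an absolute constant. Theorem 4.4 also holds for such laws.*

*Proof.* Take $\pi=N(0,I)$, and define $R$ and $r_j$ with $Y$ in place of $X$. Appendix A shows that $d<2T$, and that Lemma 4.1 holds for fields $f(y,\mu,\Gamma)$ with $Y\cdot f-\operatorname{div}_y(\Gamma f)$ in (8). So (9) is unchanged. Equation (11) becomes
$$\mathcal Lr_j=2j-2Y^\top M_jX-\theta r_j-\theta r_j^2.$$
Hence (10) holds for $\mathbb EY^\top M_jX$, with $\tau=T-\frac12$. The proof of Theorem 4.4 now applies with $Y^\top(I-M_j)X$ in place of $X^\top(I-M_j)X$.

If $d>T$, take $j=\lceil T\rceil$. Applying (8) to $f=(I-M_j)X$ gives $\mathbb EY^\top(I-M_j)X\ge-\sqrt{Jd}$, and $J\le2$. Subtracting (10) at $j$ from (10) at $d$, we find
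$$(d-\tau)^2\le(j-\tau)^2+\operatorname{Var}r_j+2T\sqrt{2d}=O(T^{3/2}).\qquad\square$$

## 6 Concluding Remarks

For Gaussian targets, the number of directions that (1) can sustain is its memory, measured in diffusion time. In the small-step limit, keeping all $d$ directions therefore takes a memory of about $2d/h$ iterations, whereas about $d$ points already give a nonsingular estimate. Bias appears well before collapse: at the threshold, the sampler reports half of the true variance on average over directions. None of this contradicts [13], where the batches grow and the estimate is regularised.

Several questions remain open. For general log-concave targets centred at the mode, our bounds differ by a factor of two. Theorem 5.1 gives no explicit $\delta_*$, so it does not cover the usual scaling $h\asymp d^{-1/3}$. With an estimated mean, we have not proved that a stationary law exists when the memory is long. Finally, we have not treated disjoint batches, for which the constant may differ.

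## A Proof of Lemma 4.1

**Moments.** We have
$$\mathcal LR=2k-2|X|^2+\theta R-\theta R^2,\qquad\mathcal L\log\det\Gamma=\theta(R-k),$$
$$\mathcal L\operatorname{tr}\Gamma=\theta(|X|^2-\operatorname{tr}\Gamma),\qquad\mathcal L|X|^2=2\operatorname{tr}\Gamma-2X^\top\Gamma X.$$
By (S1) and (S2), these give in turn $\mathbb ER^2<\infty$, $\mathbb ER=k$, and
$$\mathbb EX^\top\Gamma X\le\mathbb E\operatorname{tr}\Gamma\le\mathbb E|X|^2\le k.$$

The function $H=R+\operatorname{tr}\Gamma-\log\det\Gamma$ has compact sublevel sets in $\{\Gamma>0\}$, and $\mathcal LH$ is integrable. Writing $|v|_\Gamma^2=v^\top\Gamma v$, we have $|\nabla_xH|_\Gamma^2=4R$. Let $\chi_n=\chi(H/n)$, where $\chi$ is a smooth nonincreasing cutoff equal to $1$ near zero. Then
$$\chi_n\uparrow1,\qquad\mathbb E|\mathcal L\chi_n|\to0,\qquad\mathbb E|\nabla_x\chi_n|_\Gamma^2\to0.$$

**Smoothness.** The noise spans the $x$ directions. Bracketing the drift with $\partial_{x_i}$ and then $\partial_{x_l}$ gives the $\Gamma$ direction $\theta\,\partial_{x_i}\partial_{x_l}(xx^\top)$, modulo $x$ directions. These matrices span the symmetric matrices. By Hörmander's theorem [12], every distributional solution of $\mathcal L^*p=0$ is then smooth. So the stationary law has a smooth density $p$.

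**An almost invariant density.** Put $a=T-k+\frac12$ and
$$q=(\det\Gamma)^a\exp\big(-\tfrac12R-T\operatorname{tr}\Gamma\big).$$
We do not need $q$ to be integrable. The drift and diffusion in $x$ contribute $(\operatorname{tr}\Gamma-|x|^2)+(R-k)$ to $\mathcal L^*q/q$. The drift in $\Gamma$ contributes
$$\theta\Big[\frac{k(k+1)}2-\frac{R^2-R}2-a(R-k)\Big]+|x|^2-\operatorname{tr}\Gamma.$$
Adding these gives
$$Q:=\frac{\mathcal L^*q}q=\theta\Big[k-\frac{(R-k)^2}2\Big]. \tag{13}$$

**Fisher information.** Let $z=p/q$ and $J=\mathbb E|\nabla_x\log z|_\Gamma^2$. Take $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi\le1$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=\psi(z)/z$. Then $\Phi(z)/z$ is bounded, and $z\Phi'-\Phi=\int_0^z\psi$. Since $\mathcal L^*(qz)=0$, the chain rule gives
$$\mathcal L^*(q\Phi(z))=q\Big[\Phi''(z)|\nabla_xz|_\Gamma^2-Q\int_0^z\psi\Big].$$
Integrate against $\chi_n$. The left side becomes $\mathbb E[(\Phi(z)/z)\mathcal L\chi_n]$, which tends to zero. Hence
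$$\mathbb E\big[\psi(z)|\nabla_x\log z|_\Gamma^2\big]=\mathbb E\Big[\frac Qz\int_0^z\psi\Big].$$
Let $\psi\uparrow1$, using monotone convergence on the left and dominated convergence on the right. This gives $J=\mathbb EQ$, and (7) follows from (13).

Finally, $\nabla_x\log q=-\Gamma^{-1}x$. For compactly supported $f$, integration by parts therefore gives
$$\mathbb E[X\cdot f-\operatorname{div}_x(\Gamma f)]=\mathbb E[f^\top\Gamma\nabla_x\log z],$$
and (8) follows by Cauchy–Schwarz. For general $f$, apply this to $\chi_nf$ and let $n\to\infty$, noting that $|X\cdot f|\le\sqrt R\,|f|_\Gamma$. □

**Changes for an estimated mean.** Use the coordinates $(y,\mu,\Gamma)$, with $k=d$. Now
$$\mathcal L(R+T|\mu|^2)=2d-2|Y|^2-\theta R-\theta R^2.$$
This gives the same moment bounds, with $\mathbb E|Y|^2$ in place of $\mathbb E|X|^2$. It also gives $d+d^2\le2Td$, so $d<2T$. Add $T|\mu|^2$ to $H$. The first brackets supply the $\mu$ directions in Hörmander's condition.

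Multiply $q$ by $e^{-T|\mu|^2/2}$. The extra drift $-\Gamma\mu-\theta y$ in $y$ adds $-\mu\cdot y-\theta(R-d)$ to $Q$, and the drift in $\mu$ adds $\mu\cdot y$. So (13) holds with $a=T-d-\frac12$. The rest is unchanged.

## B Proof of Theorem 5.1

Consider one step, and write $s=\delta_n$ and $N=N_n$. Let $g(u)=L^\top\nabla U(Lu)$. The proposal is $Lv$, where
$$v=u-sg(u)+\sqrt{2s}\,Z,\qquad Z\sim N(0,I).$$
Write $O^*(s^a)$ for a quantity bounded by $Cs^a(N+|Z|)^b$. Here $b$ is an absolute constant, and $C$ may depend on $U$, $d$, $T$ and the test function. The log acceptance ratio is
$$U(Lu)-U(Lv)+\tfrac12(v-u)\cdot(g(u)+g(v))+\tfrac s4\big(|g(u)|^2-|g(v)|^2\big).$$
This is $O^*(s)$, because $\nabla^2U$ is bounded. If $L\tilde u$ is the new position, it follows that $\mathbb E[|\tilde u-v|^i\mid Z]=O^*(s^{3/2})$ for $i=1,2,3$.

Step 3 is realised by $L\mapsto LA$ and $\tilde u\mapsto A^{-1}\tilde u$, where
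$$A=\big((1-\theta s)I+\theta s\,\tilde u\tilde u^\top\big)^{1/2},\qquad A^{\pm1}=I\pm\tfrac{\theta s}2(uu^\top-I)+O^*(s^{3/2}).$$
The new $(P_S,\omega_S)$ are bounded functions of $A$ and the old values, smooth near $A=I$. The increment of $\log e_j$ is exactly
$$j\log(1-\theta s)+\log\Big(1+\frac{\theta s}{1-\theta s}\sum_{|S|=j}\omega_S\,\tilde u^\top P_S\tilde u\Big).$$

Let $F$ be any of the functions $f$, $R$, $\log(K+\operatorname{tr}\Gamma)$ and $\log e_j$ used in (6). By Taylor's theorem, its increment has conditional mean $s\mathcal LF$ and conditional variance at most $Cs(1+R)$, both up to errors $Cs^{3/2}N^b$. Choose $p=4b$. Since $s\le N^{-p}$, these errors are at most $Cs\delta^{1/4}$.

Next, $t_n\to\infty$. We use the Robbins–Siegmund theorem [14]: a nonnegative adapted sequence converges on the event that the positive parts of its conditional mean increments are summable. On $\{\sum\delta_n<\infty\}$, this applies first to $R_n$ and then to $\log(1+\operatorname{tr}\Gamma_n)$. So $N_n$ is bounded there, which contradicts $\delta_n\to0$.

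The martingale strong law now gives each relation in (6), almost surely, with an additional error $O(\delta^{1/4})$.

Suppose that the theorem fails. Then one of its conclusions fails with positive probability along sequences $\delta^{(i)}\to0$ and $\epsilon^{(i)}\to0$. Enumerate the countably many relations in (6). For each $i$, choose a path on which these relations hold, with their additional errors, and the conclusion fails. Then choose a late time at which the failure is witnessed to within $1/i$, and at which the $o(1)$ terms in the first $i$ relations are below $1/i$.

The resulting sequence of occupation measures satisfies (6). By the proof of Lemma 2.2, it has a subsequential limit with all the properties stated in that lemma. The proofs of Theorems 3.2 and 4.3 apply to every such limit, and they exclude the supposed failure. □
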